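\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{tm}{Theorem}[section]
\newtheorem{proposition}[tm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[tm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Initial noise in volatility estimation]
{Initial noise in volatility estimation: an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{volatility estimation, microstructure noise, SIML method,
Fourier estimator, summation by parts.}

\begin{abstract}
J.~Akahori, R.~Namba and A.~Watanabe showed that noise at the ends of the
sample biases the SIML and the Malliavin--Mancino estimators, whereas the
noise term of their sine-based estimator vanishes in the limit.
We first obtain their two lower bounds without evaluating any sum.
Second, we prove their main result, for correlated noise as well, using
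only that the sine is Lipschitz and vanishes at multiples of $\pi$.
Third, as a supplement, we give a short proof of R.~Okamoto's consistency
theorem for that estimator under weaker assumptions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Noise at the ends of a high-frequency sample}
When a semi-martingale is observed with additive noise $v_0,\dots,v_n$, the
sum of its squared increments no longer approximates the quadratic
variation. One remedy is to keep only $m\ll n$ low-frequency components of
the increments. This is done in the separating information maximum
likelihood method (SIML method, for short) of N.~Kunitomo and S.~Sato
\cite{KS}, and in the Fourier method of P.~Malliavin and M.~E.~Mancino
\cite{MM1,MM2} (MM method, for short).

J.~Akahori, R.~Namba and A.~Watanabe \cite{ANW2} proved three propositions
on the noise terms of such estimators. Two of them say that noise at the
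ends of the sample leaves a bias in the SIML and MM estimators; similar
end effects are known for realised kernels \cite{BHLS}. The third, which
we regard as their main result, concerns the estimator they propose as a
remedy. With $r^n_{k,l}=\sqrt{2/(n+1)}\sin(kl\pi/(n+1))$ and
$\Delta v_k=v_k-v_{k-1}$, it states \cite[Proposition 4.2]{ANW2} that
i.i.d.\ square-integrable noise satisfies
\begin{equation}\label{goal}
 \lim_{n\to\infty}\E\Bigg[\frac{n+1}{m_n}\sum_{l=1}^{m_n}
 \bigg(\sum_{k=1}^n r^n_{k,l}\Delta v_k\bigg)^2\Bigg]=0
 \qquad\text{if } m_n=o(n^{1/2}).
\end{equation}
R.~Okamoto \cite{O} has since proved the consistency and the asymptotic
normality of that estimator. Sine weights had been used earlier by
G.~Curci and F.~Corsi \cite{CC} and in spectral estimation (see \cite{AB}).

Both proofs of \eqref{goal} known to us consist of a summation by parts
followed by a trigonometric computation. In \cite{ANW2}, the differences of
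sines are turned into products, and the interior sum and the boundary terms
are estimated separately. In \cite[Lemmas 2.2.1 and 2.4.1]{O}, the boundary
terms are absorbed into the sum, and the mean is computed exactly from the
orthogonality of discrete cosines. This amounts to the diagonalization of
the covariance matrix of $\Delta v$ that underlies \cite{CC}.

In the present paper, we keep the summation by parts, in the form used in
\cite{O}, and remove the computation. Each of the $n+1$ noise variables gets
a coefficient of size $O(m/n)$, so their total variance is $O(m^2/n)$.
No trigonometric identity, orthogonality relation, eigenvalue or separate
boundary estimate is needed. This way of bounding noise is not our
invention: it is standard in the pre-averaging method of J.~Jacod, Y.~Li,
P.~A.~Mykland, M.~Podolskij and M.~Vetter \cite{JLMPV}. Our point is that,
with the whole sample as a single window, it gives \eqref{goal} in full.

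The plan is the following. Section \ref{SIML} fixes the setting and treats
the SIML estimator, and Section \ref{MM} treats the MM estimator. The proof
of \eqref{goal} is in Section \ref{main}; the only earlier fact it uses is
the identity \eqref{abel}. Section \ref{cons} is a supplement on
consistency, and Section \ref{conc} contains a final remark.

\section{The SIML estimator}\label{SIML}

\subsection{The setting}\label{setting}
On a filtered probability space satisfying the usual conditions and carrying
a Wiener process $(W^1,\dots,W^d)$, let
\[
 X^j_t=X^j_0+\int_0^t b^j(s)\dd s+\sum_{i=1}^d\int_0^t\sigma^j_i(s)\dd W^i_s,
 \qquad j=1,\dots,J.
\]
The coefficients are progressively measurable, and almost surely
$b^j\in L^1[0,1]$ and $\sigma^j_i\in L^2[0,1]$. Put
$\Sigma^{j,j'}=\sum_i\sigma^j_i\sigma^{j'}_i$. We wish to estimate
$\int_0^1\Sigma^{j,j'}(s)\dd s$ from
\[
 Y^j_k=X^j_{t_k}+v^j_k,\qquad k=0,1,\dots,n,
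\]
where $0=t_0<\dots<t_n\le1$ are deterministic and the $v^j_k$ are square
integrable. Until Section \ref{cons}, we take $J=1$ and drop the index $j$.

For any numbers $w_0,\dots,w_{n+1}$ with $w_0=w_{n+1}=0$, collecting the
coefficient of each $v_k$ gives
\begin{equation}\label{abel}
 \sum_{k=1}^n w_k\Delta v_k=\sum_{k=0}^n(w_k-w_{k+1})v_k.
\end{equation}
In particular, the coefficients of $v_0$ and $v_n$ are $-w_1$ and $w_n$.

\subsection{The bias due to the initial noise}
The SIML estimator is
$\frac nm\sum_{l=1}^m(\sum_{k=1}^n p^n_{k,l}\Delta Y_k)^2$, where
\[
 p^n_{k,l}=\frac{2}{\sqrt{2n+1}}
 \cos\left(\frac{(2k-1)(2l-1)\pi}{2(2n+1)}\right).
\]
The following is \cite[Proposition 2.3]{ANW2}, with the constant $1/2$
improved to $2n/(2n+1)$.

\begin{proposition}\label{p1}
Suppose that $\E[v_0v_k]=0$ for $k\ne0$. If $m<(n+1)/2$, then
\[
 \E\Bigg[\frac nm\sum_{l=1}^m
 \bigg(\sum_{k=1}^n p^n_{k,l}\Delta v_k\bigg)^2\Bigg]
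 \ge\frac{2n}{2n+1}\,\E[v_0^2].
\]
\end{proposition}

\begin{proof}
By \eqref{abel}, the $l$-th square has mean at least
$(p^n_{1,l})^2\E[v_0^2]$. As $2l-1<n$, the angle in $p^n_{1,l}$ lies in
$(0,\pi/4)$, so $(p^n_{1,l})^2\ge2/(2n+1)$.
\end{proof}

\section{The Malliavin--Mancino estimator}\label{MM}

\subsection{The complex form}
The MM estimator of the integrated volatility is $F_{n,m}(Y)$, where
\[
 F_{n,m}(x)=\frac1{2m+1}\sum_{|l|\le m}
 \bigg|\sum_{k=1}^n e^{2\pi\sqrt{-1}\,l\,t_{k-1}}\Delta x_k\bigg|^2 .
\]
Pairing $l$ with $-l$ gives the real form used in \cite{ANW2}. We keep the
complex form because its weights all have modulus one.

\subsection{The bias due to the noises at both ends}
For odd $n$ and $t_k=k/n$, the next statement gives
\cite[Proposition 3.2]{ANW2}.

\begin{proposition}\label{p2}
Suppose that $\E[v_0v_k]=0$ for $k\ne0$ and $\E[v_nv_k]=0$ for $k\ne n$.
Then $\E[F_{n,m}(v)]\ge\E[v_0^2+v_n^2]$ for all $n$, $m$ and all sampling
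times.
\end{proposition}

\begin{proof}
By \eqref{abel}, each inner sum equals $\alpha v_0+\beta v_n+Z$, where
$|\alpha|=|\beta|=1$ and $Z$ is a linear combination of
$v_1,\dots,v_{n-1}$. These three terms are orthogonal in $L^2$.
\end{proof}

\begin{remark}
The hypotheses of Propositions \ref{p1} and \ref{p2} hold when each end
noise concerned is centered and independent of the other noises. The proofs
in \cite{ANW2} use the same orthogonality. It cannot be omitted, as
$v_k\equiv1$ shows.
\end{remark}

\section{The adjusted estimator}

\subsection{Vanishing of the noise term}\label{main}
For a real sequence $x=(x_0,\dots,x_n)$, we put
\[
 S_l(x)=\sqrt2\sum_{k=1}^n\sin\left(\frac{kl\pi}{n+1}\right)\Delta x_k,
 \qquad
 \|x\|_{n,m}^2=\frac1m\sum_{l=1}^m S_l(x)^2 .
\]
The initial-noise adjusted estimator of \cite{ANW2} is $\|Y\|_{n,m}^2$, and
the random variable in \eqref{goal} is $\|v\|_{n,m_n}^2$.

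We assume that there is a constant $\nu$, independent of $n$, such that
\begin{equation}\label{N}
 \E\bigg[\Big(\sum_{k=0}^n c_kv_k\Big)^2\bigg]\le\nu\sum_{k=0}^n c_k^2
 \qquad\text{for all } c_0,\dots,c_n\in\mathbb R .
\end{equation}
Centered uncorrelated noise of variance $\nu$ satisfies \eqref{N} with
equality. Since subtracting a common mean does not change $\Delta v$, all
i.i.d.\ square-integrable noise is covered.

\begin{tm}\label{thm}
Under \eqref{N}, we have
\[
 \E\big[\|v\|_{n,m}^2\big]\le\frac{2\pi^2\nu\,m^2}{n+1}
\]
for all $n,m\ge1$. In particular, \eqref{goal} holds.
\end{tm}

\begin{proof}
The weights $w_k=\sqrt2\sin(kl\pi/(n+1))$ vanish at $k=0$ and $k=n+1$, and
$|w_k-w_{k+1}|\le\sqrt2\,l\pi/(n+1)$ because the sine is $1$-Lipschitz.
Hence, by \eqref{abel} and \eqref{N},
\[
 \E[S_l(v)^2]\le\nu\sum_{k=0}^n(w_k-w_{k+1})^2\le\frac{2\pi^2\nu\,l^2}{n+1}.
\]
Averaging over $1\le l\le m$ gives the claim.
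\end{proof}

\begin{remark}
As $2|c_kc_{k'}|\le c_k^2+c_{k'}^2$, condition \eqref{N} holds whenever
$\max_k\sum_{k'}|\E[v_kv_{k'}]|\le\nu$. Unequal variances and summable
serial correlations are therefore allowed.
\end{remark}

\begin{remark}
The order $m^2/n$ is sharp. For i.i.d.\ noise of variance $\nu>0$, the mean
is asymptotic to $\pi^2\nu m^2/(3(n+1))$ when $m\to\infty$ and $m=o(n)$
\cite[Lemma 2.4.1]{O}.
\end{remark}

\subsection{A supplement: consistency}\label{cons}
Consistency of the adjusted estimator
\[
 \tilde V^{j,j'}_{n,m}=\frac1m\sum_{l=1}^m S_l(Y^j)S_l(Y^{j'})
\]
was suggested, but not proved, in \cite{ANW2}. It is established in $L^2$ in
\cite[Theorem 2.4.1]{O} for $t_k=k/(n+1)$. There $\sigma$ is continuous,
$\sup_t|b(t)|$ and $\sup_t|\sigma(t)|$ have fourth moments, and the noise is
centered, i.i.d., independent of $X$ and has fourth moments. Part (b) below
contains that theorem.

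The use of It\^o's formula with a boundedly convergent kernel follows
\cite[Theorem 2.5]{ANW1}, and the kernel below appears in \cite{O}. We
shorten the argument by working with the seminorm $\|\cdot\|_{n,m}$ instead
of its square. The triangle inequality then replaces all estimates of cross
terms, and the noise may depend on $X$ in any way.

\begin{proposition}\label{p3}
Suppose that $\max_k|t_k-k/n|\to0$, $m_n\to\infty$ and $m_n=o(n^{1/2})$.
\begin{enumerate}[{\rm (a)}]
\item If each $v^j$ satisfies \eqref{N}, then
$\tilde V^{j,j'}_{n,m_n}\to\int_0^1\Sigma^{j,j'}(s)\dd s$ in probability.
\item The convergence holds in $L^2$ if the vectors $(v^j_k)_j$, $k\ge0$,
are centered and i.i.d.\ with a fixed law having finite fourth moments, and,
for all $j$,
\begin{equation}\label{mom}
 \E\bigg[\Big(\int_0^1|b^j(s)|\dd s\Big)^4
 +\Big(\int_0^1\Sigma^{j,j}(s)\dd s\Big)^2\bigg]<\infty .
\end{equation}
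\end{enumerate}
\end{proposition}

\begin{proof}
The hypotheses pass to $Y^j\pm Y^{j'}$, so by polarization we may take
$J=1$. Write $m=m_n$ and $\|\cdot\|=\|\cdot\|_{n,m}$, and identify a process
with its values at the $t_k$. Let $X=X_0+B+M$, where $B$ is the drift and
$M$ is the stochastic integral. It suffices to show that
$\|Y\|\to[M]_1^{1/2}$, in probability for (a) and in $L^4$ for (b).

\smallskip\noindent
\emph{The noise.}
We have $\big|\|Y\|-\|X\|\big|\le\|v\|$, and $\|v\|\to0$ in $L^2$ by
Theorem \ref{thm}. In case (b), expanding the fourth power gives
$\E[(\sum c_kv_k)^4]\le3\E[v_0^4](\sum c_k^2)^2$, so the proof of
Theorem \ref{thm} yields $\E[S_l(v)^4]=O(m^4/n^2)$ uniformly in $l\le m$.
By Jensen's inequality, every random sequence $x$ satisfies
\begin{equation}\label{jensen}
 \E[\|x\|^4]\le\max_{l\le m}\E[S_l(x)^4].
\end{equation}
Thus $\|v\|\to0$ in $L^4$ in case (b).

It remains to prove that $\|X\|\to[M]_1^{1/2}$ in $L^4$ under \eqref{mom}.
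This also settles (a). Indeed, $X$ stopped when $\int_0^t(|b|+\Sigma)\dd s$
reaches a level $R$ satisfies \eqref{mom}, and it coincides with $X$ on an
event whose probability tends to one as $R\to\infty$.

\smallskip\noindent
\emph{The kernel.}
Let $\varphi_n=k/(n+1)$ on $(t_{k-1},t_k]$ for $1\le k\le n$, and
$\varphi_n=0$ elsewhere. Then $\varphi_n(t)\to t$ on $(0,1)$, and
$S_l(X)=\sqrt2\int_0^1\sin(l\pi\varphi_n)\dd X$. With
$D_m(u)=m^{-1}\sum_{l=1}^m\cos(l\pi u)$, put
\begin{align*}
 K_n(s,t)&=\frac2m\sum_{l=1}^m\sin(l\pi\varphi_n(s))\sin(l\pi\varphi_n(t))\\
 &=D_m(\varphi_n(s)-\varphi_n(t))-D_m(\varphi_n(s)+\varphi_n(t)).
\end{align*}
We have $D_m(0)=1$, and a geometric sum gives
$|D_m(u)|\le1/(m|\sin(\pi u/2)|)$. Therefore
\begin{equation}\label{K}
 |K_n|\le2,\qquad K_n(s,t)\to1_{\{s=t\}}\quad\text{for } s,t\in(0,1).
\end{equation}

\smallskip\noindent
\emph{The drift.}
By \eqref{K}, $\|B\|^2=\int_0^1\!\int_0^1K_n(s,t)b(s)b(t)\dd s\dd t$ tends to
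zero almost surely and is at most $2(\int_0^1|b|\dd s)^2$. Hence
$\|B\|\to0$ in $L^4$.

\smallskip\noindent
\emph{The martingale.}
Fix $R>0$ and write $M=N+U$ with $N_t=\int_0^t1_{\{\Sigma\le R\}}\dd M$.
It\^o's formula, applied to each $S_l(N)^2$, gives
\[
 \|N\|^2=\int_0^1K_n(t,t)\dd[N]_t
 +2\int_0^1\!\!\int_0^tK_n(s,t)\dd N_s\dd N_t .
\]
The first term tends to $[N]_1$ in $L^2$ by \eqref{K}. By It\^o's isometry,
used twice, the second has second moment at most
$4R^2\int_0^1\!\int_0^1K_n^2\dd s\dd t$, which tends to zero. Since
$|\sqrt x-\sqrt y|^2\le|x-y|$, we get $\|N\|\to[N]_1^{1/2}$ in $L^4$.

The Burkholder--Davis--Gundy inequality states that
$\E[L_1^4]\le C\,\E[[L]_1^2]$ for every continuous local martingale $L$ with
$L_0=0$, where $C$ is universal. Together with \eqref{jensen}, it gives
$\E[\|U\|^4]\le4C\,\E[[U]_1^2]$ for all $n$. As $[M]=[N]+[U]$, we have
\[
 \big|\|X\|-[M]_1^{1/2}\big|
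 \le\|B\|+\big|\|N\|-[N]_1^{1/2}\big|+\|U\|+[U]_1^{1/2}.
\]
Take $L^4$-norms, let $n\to\infty$, and then let $R\to\infty$. The
right-hand side vanishes in the limit, because
$[U]_1=\int_0^1\Sigma1_{\{\Sigma>R\}}\dd s\to0$ in $L^2$ by \eqref{mom}.
\end{proof}

\section{Concluding remark}\label{conc}
All three propositions of \cite{ANW2} can be read off from \eqref{abel}.
Once extended by zero, the SIML weights jump at the first observation and
the MM weights jump at both ends, while the sine weights move only in steps
of size $O(m/n)$. Exact trigonometric formulas remain useful for finer
questions, such as the bias correction and the asymptotic normality in
\cite{O}, which we have not addressed.

\end{document}
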